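# Path-following across the medial axis: a high-gain convergence condition with an optimal constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether a robot that follows a closest-point guidance field under Backstepping acceleration control still reaches its path when it crosses the medial axis, where the field jumps. We study the nominal law of Nunes et al. for static, smooth, simple closed paths in $\mathbb R^n$, without obstacles or disturbances. The feedback gains $k_p,k_v$ are taken sufficiently large and in a fixed ratio. Let $\Lambda=k_pk_G\tau^2/(k_vv_r)$, where $k_G$ is the guidance gain, $v_r$ is the reference speed, and $\tau$ is a lower bound on the reach of the path. If $\Lambda>n\pi/8$, then almost every initial state converges, for every such path. If $\Lambda<n\pi/8$ and $k_G\tau$ is sufficiently small, then some nearly circular path, depending on the gains, has a stable periodic orbit that keeps the robot near its center forever. The constant $n\pi/8$ is therefore optimal in every dimension $n\ge2$.

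## I. Introduction

Steering a robot by the closest point of its target path is a simple way to follow a parametric curve. That point is not unique on the *medial axis* of the curve. The medial axis has measure zero, but it typically contains hypersurfaces, so an open set of trajectories of a robot with inertia will cross it. We study the effect of these crossings.

### A. Guidance laws

The closest-point vector field considered here is due to Rezende, Gonçalves and Pimenta [2]. Bartelt et al. [3] extend it to Lie groups and obtain almost global convergence for a velocity-controlled robot. Other works remove singularities by changing the field, through an extra coordinate [4] or through smoothing [5].

### B. Control laws

Building on [6], Nunes et al. [1] integrate the unsmoothed field into a Backstepping controller. Their Lemma 1 deduces convergence from a Lyapunov function. Ambiguous points are set aside as a null set, with the suggestion that any closest point may be chosen there.

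That argument is valid while the closest point moves smoothly. At a crossing, however, the desired velocity jumps and the actual velocity does not, so the Lyapunov function can increase. We know of no earlier result that decides whether these increases can prevent convergence.

### C. Almost global stability

Rantzer [7] showed how to prove convergence of almost all trajectories by finding a weighted volume that grows along the flow. See also [8]. We use his idea for a vector field that is discontinuous and locally unbounded. Existence of solutions must then be proved as well, which we do with a covering argument in the spirit of Aizenman [9].

Our counterexamples adjust the linearization along a periodic orbit through localized changes, an idea familiar from Franks' lemma [10]. Here only the path is changed, and the control law is left as it is.

### D. Contributions

For static smooth closed paths, and large feedback gains in a fixed ratio, Theorem 1 provides:

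- Almost global convergence of the unmodified nominal law of [1] when $\Lambda>n\pi/8$, under explicit conditions that involve the path only through its reach;
- Stable parasitic orbits for every $\Lambda<n\pi/8$ when $k_G\tau$ is sufficiently small, so that Lemma 1 of [1] does not extend to trajectories that cross the medial axis;
- Repelling parasitic orbits for $\Lambda>n\pi/8$, again for small $k_G\tau$, so that "almost" cannot be removed.

## II. Problem statement

A *path* is a $C^\infty$ simple closed curve in $\mathbb R^n$, $n\ge2$, with arc-length parametrization $c$. It has *reach* at least $\tau$ if every point at distance less than $\tau$ has a unique closest point. By [11, Theorem 4.18], this is equivalent to

$$\operatorname{dist}\big(c(r)-c(s),\,\mathbb R c'(s)\big)\le \frac{|c(r)-c(s)|^2}{2\tau}\quad\text{for all }r,s. \tag{1}$$

In particular, $|c''|\le1/\tau$.

For a position $p$ with closest point $c(s)$, put

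$$D=p-c(s),\qquad d=|D|,\qquad T=c'(s),\qquad J=1-D\cdot c''(s)\ge0.$$

The guidance field is

$$\Phi=v_r(-gD+HT),\qquad G=\tfrac2\pi\arctan(k_Gd),\qquad H=\sqrt{1-G^2},\qquad g=G/d.$$

The nominal closed loop of [1] is

$$\dot p=v,\qquad \dot v=-k_pD-k_v(v-\Phi)+\nabla\Phi\,v, \tag{2}$$

with positive gains. The last term is the pointwise derivative $\dot\Phi$, so the controller applies no impulses.

Let $\Omega$ be the set of positions with exactly one closest point and $J>0$. It is open, it contains $\{d<\tau\}$, and $\Phi$ is smooth on it. Let $\Sigma$ be the set of positions with exactly two closest points $c_-,c_+$, both with $J>0$. By the implicit function theorem, $\Sigma$ is a smooth hypersurface with normal $c_+-c_-$, both branches of $\Phi$ extend smoothly across it, and $N=\mathbb R^n\setminus(\Omega\cup\Sigma)$ is closed. Define

$$\mathcal Z=(N\times\mathbb R^n)\cup\{(p,v):p\in\Sigma,\ v\text{ tangent to }\Sigma\}.$$

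A *solution* is a continuous curve that avoids $\mathcal Z$ and satisfies (2) when $p\in\Omega$. Since $\dot p$ is continuous, solutions pass through $\Sigma$ at isolated times, and the closest point chosen at those times is irrelevant. Every state outside $\mathcal Z$ has a unique maximal solution. We say that the state *converges* if this solution exists for all $t\ge0$, with $d\to0$ and $v-v_rT\to0$.

**Problem 1 (Almost global path-following).** For which gains does almost every initial state converge, for every path of reach at least $\tau$?

We address this problem at high gain, in terms of the dimensionless number

$$\Lambda=\frac{k_pk_G\tau^2}{k_vv_r}.$$

The argument has three parts.

- Section III constructs a density function for which every crossing is favorable.
- Section IV constructs paths with parasitic periodic orbits.
- Section V shows that both constructions give the same constant.

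## III. Almost global convergence

In this section we use units with $\tau=v_r=1$, and write $k=k_v$ and $g_0=2k_G/\pi$.

### A. The singular set

**Lemma 1 (Degenerate positions).** *The set $N$ has zero $(n-1)$-dimensional Hausdorff measure.*

This type of statement is known for cut loci [12]. We include the short proof.

*Proof.* Let $P(s,p)=|p-c(s)|^2/2$, so that $P_{ss}=J$. On $\{P_s=P_{ss}=0\}$, the $p$-gradients $-c'$ and $-c''$ of the two equations are independent. This set is therefore a manifold of dimension $n-1$.

At a closest point with $J=0$, minimality also gives $P_{sss}=0$. Then $\partial_s$ is tangent to the manifold, and the projection to $p$ has rank less than $n-1$. By the area formula, these positions form a null set.

Every other point of $N$ has three closest points with $J>0$. Three distinct points on a sphere are not collinear, so equality of the three local distance functions has codimension two. Such positions lie in countably many submanifolds of dimension $n-2$. ∎

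### B. Volume along the flow

On $\Omega$ we have $\nabla s=T/J$, and hence

$$\nabla\Phi=\frac{(gT+Hc'')T^\top}{J}+B,\qquad B=-gI+(H'T-g'D)\frac{D^\top}{d}. \tag{3}$$

Concavity of $G$ gives $0\le G'\le g\le g_0$. Moreover, $G'=g_0\cos^2(\pi G/2)$ and $\cos(\pi G/2)\le1-G^2$, so $|H'|=GG'/H\le g_0$. Therefore

$$\|B\|\le2g_0,\qquad |D^\top Bv|=G'|D\cdot v|\le|v|,\qquad \operatorname{tr}B\ge-ng_0. \tag{4}$$

We also need the upper Becker–Stark inequality [13],

$$\tan\frac{\pi G}2=\frac{4G}\pi\sum_{j=1,3,5,\dots}\frac1{j^2-G^2}\le\frac{\pi G}{2(1-G^2)}.$$

Since $\tan(\pi G/2)=k_Gd$, it says that

$$H^2\le g/g_0. \tag{5}$$

Let $S_t$ be the flow of (2). It is injective and locally bi-Lipschitz on its domain. At a crossing, its derivative is multiplied by the saltation matrix

$$I+\frac{(\mathcal X_+-\mathcal X_-)\mathbf n^\top}{\mathbf n\cdot\mathcal X_-},$$

where $\mathcal X_\pm$ are the two vector fields and $\mathbf n$ is normal to $\Sigma\times\mathbb R^n$. Only the acceleration jumps, so $\mathbf n\cdot(\mathcal X_+-\mathcal X_-)=0$ and this matrix has determinant one. Thus Liouville's formula holds across crossings, and the Jacobian $j_t$ of $S_t$ satisfies

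$$\frac{d}{dt}\log j_t=\operatorname{div}\Phi-nk\ge\frac gJ-n(k+g_0). \tag{6}$$

### C. Density function

Define the *capture set*

$$\mathcal T=\{k_pd^2+|v-\Phi|^2<k_p\}\subset\{d<1\}.$$

Here the computation in [1, Lemma 1] applies. The function $\frac12(k_pd^2+|v-\Phi|^2)$ has derivative $-k_pGd-k|v-\Phi|^2$, so $\mathcal T$ is forward invariant and all its states converge.

For the remaining states, fix $A\in(0,1)$ and define

$$Q=\tfrac12|v+kD|^2+\tfrac A2|v|^2+\tfrac{1+A}2k_pd^2,$$

$$\theta=\frac{1+A}{2g_0(k-2g_0)},\qquad \alpha=(1-A)k\min\left\{\frac{2k_p}{(1+A)(k^2+k_p)},\frac{A^2}3\right\}.$$

**Assumption 1 (Gains).** The gains satisfy

$$Ak\ge16g_0,\qquad k_p\ge2+36/A^3,\qquad \beta:=\alpha/\theta-n(k+g_0)>0.$$

Since $\alpha<k$, this assumption implies $1/\theta>n$.

**Lemma 2 (Density).** *Under Assumption 1, put $\rho=Q^{-1/\theta}$. As long as the solution from $z\in\Omega\times\mathbb R^n$ stays outside $\mathcal T$,*

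$$\rho(S_tz)\,j_t(z)\ge e^{\beta t}\rho(z).$$

*Proof.* When the closest point jumps from $c_-$ to $c_+$, we have $v\cdot(c_+-c_-)>0$. The jump of $Q$ is $-kv\cdot(c_+-c_-)$, which is negative.

Between crossings, write $v_T=v\cdot T$ and $y=(1+A)v+kD$. Using $\dot D=v-v_TT/J$, we obtain

$$\dot Q=y\cdot(k\Phi+\nabla\Phi\,v)-kk_pd^2-Ak|v|^2-kv_T^2/J.$$

Cauchy–Schwarz gives $|y|^2\le2(1+A)Q$. By (3), (5) and $|c''|\le1$, the terms containing $1/J$ add up to

$$\frac{Hv_T\,(y\cdot c'')-(k-(1+A)g)v_T^2}{J}\le\frac{H^2|y|^2}{4(k-2g_0)J}\le\theta\frac gJQ.$$

Put $L=k_pd^2+\frac A2|v|^2$. By (4) and $D\cdot\Phi\le0$, the other terms are at most

$$-kk_pd^2-(Ak-4g_0)|v|^2+3k|v|\le-kL+9k/A.$$

Outside $\mathcal T$ we have $k_pd^2+2|v|^2\ge k_p-2$, so $L\ge A(k_p-2)/4\ge9/A^2$. The last bound is therefore at most $-(1-A)kL$. Finally,

$$2Q\le(1+A)(k^2+k_p)d^2+3|v|^2/A$$

gives $(1-A)kL\ge\alpha Q$. Hence

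$$\dot Q\le(-\alpha+\theta g/J)\,Q. \tag{7}$$

When (6) and (7) are combined, the unbounded term $g/J$ cancels and leaves $\frac d{dt}\log(\rho j_t)\ge\beta$. ∎

**Lemma 3 (Convergence).** *Under Assumption 1, almost every initial state converges.*

*Proof.* Let $E$ be the set of states in $\Omega\times\mathbb R^n$ whose maximal solution, defined on $[0,t^*)$, never meets $\mathcal T$. It suffices to show that $E$ is null. Apply Lemma 2, change variables by $S_t$, and integrate in $t$. For every measurable $w\ge0$, this gives

$$\int_E\rho(z)\int_0^{t^*(z)}w(S_tz)\,dt\,dz\le\frac1\beta\int_{\mathcal T^c}w\rho. \tag{8}$$

Outside $\mathcal T$ we have $Q\ge L/2$, so $\rho\le C(1+d^2+|v|^2)^{-1/\theta}$. Normal coordinates on $\Omega$ have volume element $dp=J\,ds\,dD$. Since $1/\theta>n$, the right side of (8) is finite for $w=1+1/J$.

Thus $t^*<\infty$ and $\int_0^{t^*}dt/J<\infty$ for almost every $z\in E$. For these solutions, (7) bounds the state, and (3) then shows that the acceleration is integrable. The state has a limit at $t^*$, which must lie in $\mathcal Z$ by maximality.

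Consider first the solutions with $|v|\le m$ whose limiting position lies in $N$. By Lemma 1, we can cover $N$ by balls that meet $N$, with centers $p_i$ and radii $r_i\le\delta$ satisfying $\sum r_i^{n-1}\le\delta$. If such a solution starts farther than $3\delta$ from $N$, it spends time at least $r_i/m$ in one of the doubled balls. Take

$$w=\sum_i\frac m{r_i}\,\mathbf 1\{|p-p_i|<2r_i,\ |v|\le m\}.$$

By (8), the initial states in question have $\rho$-measure at most $C_m\delta$. Letting $\delta\to0$ and then $m\to\infty$ disposes of this case.

The rest of $\mathcal Z$ is a manifold of dimension $2n-2$, and the vector field is bounded near each of its compact subsets. The same argument applies to each such subset, using balls in $\mathbb R^{2n}$ with $\sum r_i^{2n-1}\le\delta$. ∎

## IV. Parasitic orbits

We now construct periodic orbits near the center of an almost circular path. In this section the radius of the circle and $v_r$ are both one, and $s$ need not be arc length. Put $e(s)=(\cos s,\sin s,0,\dots,0)$. Vectors in the span of the coordinate vectors $e_3,\dots,e_n$ are called *vertical*. When $n=2$, all vertical terms are absent.

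Let $u:\mathbb R/2\pi\mathbb Z\to S^{n-1}$ be smooth and $C^2$-close to $e$, and let $f$ be smooth and periodic. Set

$$\epsilon=1/k_p,\qquad \nu=k_v/k_p,\qquad c_\epsilon=(1+\epsilon f)u.$$

Write $p=\epsilon x$ and measure time in units of $\epsilon$. Then

$$\frac{|c_\epsilon-\epsilon x|^2-1}{2\epsilon}=F_x+\frac\epsilon2|fu-x|^2,\qquad F_x(s):=f(s)-x\cdot u(s).$$

From now on, $G,H$ denote their values at $d=1$, and $\varphi=Gu+Hu'/|u'|$. At $\epsilon=0$, with $\nu$ fixed, (2) becomes the **reduced system**

$$\dot x=v,\qquad \dot v=\gamma+\varphi'(s)\dot s,\qquad \gamma:=u(s)-\nu(v-\varphi(s)), \tag{9}$$

where $s$ minimizes $F_x$ and $\dot s=u'\cdot v/F_x''$.

Call a periodic orbit of (9) *regular* if the minimizer is unique and nondegenerate along it, except at finitely many transversal crossings with exactly two nondegenerate minimizers. Near such an orbit, the branches, switching surfaces and return map depend smoothly on $\epsilon$, including at $\epsilon=0$. The *multipliers* are the $2n-1$ eigenvalues of the linearized return map. If none equals one, the orbit persists for small $\epsilon>0$, with nearby multipliers.

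### A. Step 1: Choosing the orbit before the path

Our *data* consist of:

- a curve $u$ with $u(s+\pi)=-u(s)$;
- finitely many open intervals per period, called *gaps*, with disjoint closures and repeated with period $\pi$;
- a $\pi$-periodic function $q$ that is zero on the gaps, and smooth and positive on the remaining closed intervals.

The closest point will jump over the gaps, and $q$ will be $dt/ds$. With $\chi=\mathbf 1\{q>0\}$, consider the linear system

$$x'=qv,\qquad v'=q\gamma+\chi\varphi'. \tag{10}$$

The period matrix of its homogeneous part has positive eigenvalues. So (10) has a unique solution with $(x,v)(s+\pi)=-(x,v)(s)$. This solution varies continuously in the uniform norm when the coefficients vary in $L^1$. Define

$$\mathcal E=\int_0^\pi q\,u\cdot v\,ds.$$

**Lemma 4 (Realization).** *Suppose the gaps are sufficiently short, $u$ is sufficiently $C^1$-close to $e$, and $(x,v)$ is sufficiently close to $(e/4,e'/2)$ in the uniform norm. If $\mathcal E=0$, then $(x,v)$ is a regular periodic orbit of (9) for some smooth $\pi$-periodic $f$.*

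*Proof.* The function $f_0(s)=x(s)\cdot u(s)-\int_0^sq\,u\cdot v$ is $\pi$-periodic and satisfies $f_0'=x\cdot u'$. Fix $r$ and put $\Delta(s)=f_0(s)-x(r)\cdot u(s)$. Then

$$\Delta'(s)=(x(s)-x(r))\cdot u'(s)=\int_r^s q(\tilde r)\,v(\tilde r)\cdot u'(s)\,d\tilde r.$$

For $|s-r|\le1$, the integrand is positive off the gaps. For $1\le|s-r|\le\pi$, the difference $\Delta(s)-\Delta(r)$ is uniformly close to $(1-\cos(s-r))/4$, hence positive. The minimum set of $\Delta$ is therefore the closed gap containing $r$, if there is one, and $\{r\}$ otherwise. Off the gaps,

$$\Delta''(r)=q\,u'\cdot v>0, \tag{11}$$

with one-sided derivatives at their ends.

On a gap, $x$ is constant and so is the corresponding $\Delta$. By (11), any smooth continuation of $f_0$ from outside the gap lies strictly above $f_0$ just inside it. A partition of unity thus gives a smooth $\pi$-periodic $f$ with $f=f_0$ off the gaps and $f>f_0$ on them.

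Only the two ends of each gap now remain minimizers. Each crossing is transversal, because $v\cdot u'>0$ throughout the gap. Finally, (11) gives $\dot s=1/q$, which turns (10) into (9). ∎

We next compute the linearization, using $s$ as the independent variable. Off the gaps, nearby solutions satisfy $x\cdot u'=f'$ and $q=(f''-x\cdot u'')/(u'\cdot v)$. Their variations satisfy $u'\cdot\delta x=0$ and

$$\delta q=-\frac{u''\cdot\delta x+q\,u'\cdot\delta v}{u'\cdot v},\qquad \delta x'=v\,\delta q+q\,\delta v,\qquad \delta v'=\gamma\,\delta q-\nu q\,\delta v. \tag{12}$$

Use subscripts $\pm$ for the ends of a gap, and let $\mathbf n$ be the direction of $u_+-u_-$. The displacement of the crossing point is

$$\zeta=\delta x_--v\,\frac{\mathbf n\cdot\delta x_-}{\mathbf n\cdot v}.$$

Put $\delta t_\pm=(u'_\pm\cdot\zeta)/(u'_\pm\cdot v)$. Continuity of the state at the perturbed crossing gives

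$$\delta x_+=\zeta-v\,\delta t_+,\qquad \delta v_+=\delta v_-+\Big(\gamma_-+\frac{\varphi'_-}{q_-}\Big)\delta t_--\Big(\gamma_++\frac{\varphi'_+}{q_+}\Big)\delta t_+. \tag{13}$$

Let $M$ be the propagator of (12)–(13) over $[-\pi/4,3\pi/4]$, followed by $-I$. These formulas do not involve $f$, so $M$ is defined even when $\mathcal E\ne0$. When Lemma 4 applies, central symmetry shows that the linearized return map is $M^2$.

### B. Step 2: Gaps that act as linear kicks

The *base data* have no gaps, $u=e$, $\nu=G=0$, and $q=1-\mu+3\eta\cos2s$. Here $\mu$ is near $1/2$ and $\eta$ is small. The velocity in (10) is then

$$v=v_Te'+v_Re,\qquad v_T=\mu+\eta\cos2s,\qquad v_R=2\eta\sin2s.$$

We insert two kinds of gaps and extend all changes by the half-period symmetry.

The *soft gap* is $(\pi/4-h,\pi/4+h)$. No other change is made near it. We allow $h=0$, in which case it is absent.

A *stiff gap* is $(s_0-\sigma,s_0+\sigma)$. Its parameters are $K>0$, $a=e(s_0)+\hat a$ and $b=e(s_0)+\hat b$, with $\hat a,\hat b$ small and vertical. Choose a smooth, even, vertical-valued function $Y$, supported in $(-2,2)$ and linear in $(\hat a,\hat b)$, such that

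$$Y'(1)=-\hat b,\qquad Y''(1)=-\hat a.$$

Near $s_0$, let $u$ be the normalization of $e(s)+\sigma^2Y((s-s_0)/\sigma)$. This changes $u$ by $O(|\hat a|+|\hat b|)$ in $C^2$, uniformly in $\sigma$. On $\sigma\le|s-s_0|\le2\sigma$, use a fixed rescaled cutoff to interpolate between the base $q$ and the end values

$$q_\pm=\frac{2\sigma}{Kv_T(s_0)}.$$

**Lemma 5 (Kicks).** *Insert the soft gap and a fixed number of stiff gaps, with disjoint modifications. As $(\sigma,h,\nu,G)\to0$, the solution of (10) tends to the base solution. The linearization tends to the base linearization with the kick*

$$\delta v\mapsto\delta v-Ka\,(b\cdot\delta x)$$

*at each stiff gap. The convergence is uniform on compact sets of gap parameters.*

*Proof.* The coefficients of (10) and (12) stay bounded, and the modifications occupy length $O(\sigma+h)$. So only (13) needs attention. At the soft gap, $\delta t_\pm=O(h)$ and $q_\pm$ is bounded below, so (13) tends to the identity.

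At a stiff gap, evenness of $Y$ gives $\mathbf n=e'(s_0)$. Also,

$$u'_\pm=e'(s_0)\mp\sigma b+O(\sigma^2),\qquad \varphi'_\pm\to-a.$$

Since $\zeta\perp\mathbf n$ and $\zeta-\delta x_-\to0$, we obtain

$$\delta t_\pm=\mp\sigma\,\frac{b\cdot\delta x_-}{v_T(s_0)}+o(\sigma).$$

Substitution in (13) gives the kick. ∎

Stiff gaps centered at $s_0,s_0+5\sigma,s_0+10\sigma,\dots$ produce, in the limit, the sum of their kicks at $s_0$.

### C. Step 3: Controlling the multipliers

For the base data, write

$$\delta x=Xe+\sum_{j\ge3}Z_je_j,\qquad \delta v=Ue+Ve'+\sum_{j\ge3}W_je_j.$$

Then $\delta q=(X-qV)/v_T$, and (12) becomes

$$X'=v_R\,\delta q+qU,\quad U'=V+\delta q,\quad V'=-U,\quad Z_j'=qW_j,\quad W_j'=0. \tag{14}$$

Using $v_T'=-v_R$ and $v_R'-v_T=q-1$, one checks that (14) conserves

$$\ell=-X+v_RU+(v_T-1)V.$$

Let $\xi=(\xi_2,\dots,\xi_n)$ be a small parameter and put $K_1=4\coth\pi$. With brackets denoting jumps, we use the kicks

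$$\begin{aligned}s=\xi_2:&\quad [U]=-K_1X,\qquad [W_j]=-K_jZ_j-\omega X\quad(j\ge3),\\ s=\pi/2:&\quad [U]=-K_2X-\textstyle\sum_{j\ge3}\xi_jZ_j.\end{aligned} \tag{15}$$

Both are available from Lemma 5. The second comes from one stiff gap with $K=K_2$, $a=e$ and $b=e+\sum_{j\ge3}\xi_je_j/K_2$. For $n=2$, the first also comes from one gap. For $n\ge3$, it is the sum of $2(n-2)$ gaps, indexed by $j\ge3$ and a sign, with

$$K=\frac{K_1}{2(n-2)},\qquad b=e\pm\sqrt{\frac{(n-2)K_j}{K_1}}\;e_j,\qquad a=b+\frac\omega{K_1}\sum_{i\ge3}e_i.$$

Let $M_0(\xi)$ be the half-period matrix of (14)–(15), defined like $M$. Since the frame $(e,e')$ changes sign after a half-period, an eigenvector with eigenvalue $\lambda$ corresponds to a solution with

$$(X,U,V)(s+\pi)=\lambda(X,U,V)(s),\qquad (Z_j,W_j)(s+\pi)=-\lambda(Z_j,W_j)(s).$$

The trace of (14) is $-v_T'/v_T$, and the kicks are shears. Hence $\det M_0=1$.

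**Lemma 6 (Independent moduli).** *The numbers $\mu-\frac12,\eta,\omega,K_2,\dots,K_n$ can be chosen positive and arbitrarily small so that the following holds. The matrix $M_0(0)$ has simple spectrum, consisting of $\lambda_2=1$, nonreal pairs $\lambda_j,\bar\lambda_j$ for $3\le j\le n$, and one further nonreal pair. Moreover,*

$$\Psi(\xi)=\big(\log|\lambda_2(\xi)|,\dots,\log|\lambda_n(\xi)|\big)$$

*vanishes at $0$ and is a local diffeomorphism there.*

*Proof.* Fix small $\omega>0$ and small distinct $K_3,\dots,K_n>0$. Begin at the reference values $\mu=1/2$, $\eta=K_2=0$. Between kicks we have

$$X'=U/2,\qquad X''=X,\qquad Z_j'=W_j/2,\qquad Z_j''=0.$$

At $\xi=0$ the matrix is block triangular. Its $(X,U)$ block has determinant one and trace $2\cosh\pi-\frac12K_1\sinh\pi=0$, which gives $\pm i$. The variable $V$ gives the eigenvalue $1$. The vertical blocks give $-\exp(\pm i\vartheta_j)$, where $2\cos\vartheta_j=2-\pi K_j/2$. The spectrum is simple and retains its type under small changes.

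*Vertical multipliers.* At the reference values, vary only $\xi_j$, for some $j\ge3$. Since $Z_j$ is affine on $[0,\pi]$, an eigenvector satisfies $Z_j(\pi/2)=\frac12(1-\lambda)Z_j(0)$. The kick at zero gives

$$(\lambda+\lambda^{-1}+2\cos\vartheta_j)Z_j(0)=\tfrac{\pi\omega}2X(0).$$

The jump of $X'$ is $\iota=-\frac12\xi_jZ_j(\pi/2)$ at $\pi/2$, and $\iota/\lambda$ at $-\pi/2$. Solve $X''=X$ from $0$ to $\pm\pi$ and add the two results. By the choice of $K_1$,

$$(\lambda+\lambda^{-1})X(0)=(1+\lambda^{-1})\,\iota\sinh\tfrac\pi2.$$

The eigenvector of $\lambda_j$ has $Z_j(0)\ne0$, so $\lambda_j$ solves

$$(\lambda+\lambda^{-1})(\lambda+\lambda^{-1}+2\cos\vartheta_j)=\tfrac{\pi\omega}8\sinh\tfrac\pi2\;\xi_j(\lambda-\lambda^{-1}).$$

Differentiating at $\xi=0$ yields

$$\frac{\partial\log|\lambda_j|}{\partial\xi_j}=-\frac{\pi\omega\sinh(\pi/2)}{16\cos\vartheta_j}\ne0. \tag{16}$$

This derivative stays nonzero for nearby $\mu,\eta,K_2$.

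*The real multiplier.* Take $\mu$ slightly above $1/2$, keeping $\eta=K_2=0$ and $\xi=0$. We claim that the eigenvector of $\lambda_2=1$ has $X(0)\ne0$. Otherwise the kick is inactive, and $(X,U,V)$ is a nonzero periodic solution of

$$X'=(1-\mu)U,\qquad U'=\frac{X+(2\mu-1)V}{\mu},\qquad V'=-U.$$

The exponents are $0$ and $\pm\sqrt{(2-3\mu)/\mu}$, so this solution is constant. But a constant solution with $X=0$ is zero. This proves the claim, which persists when we choose small $\eta,K_2>0$.

Now vary only $\xi_2$. Since $v_R(\pi/2)=0$, the quantity $\ell$ changes only at the first kick. Along the eigenvector of $\lambda_2$,

$$(\lambda_2-1)\,\ell(-\pi/4)=-2\eta K_1\sin(2\xi_2)\,X(\xi_2).$$

At $\xi=0$, the functional $\ell$ is a left eigenvector for the simple eigenvalue $1$, so it does not vanish on the right eigenvector. Hence $\partial\lambda_2/\partial\xi_2\ne0$.

*Independence.* If $j\ge3$ and $\xi_j=0$, then the $(Z_j,W_j)$ plane is invariant, with determinant one and nonreal eigenvalues. Thus $|\lambda_j|=1$ whatever the other components of $\xi$ are. It follows that $\Psi(0)=0$ and that $D\Psi(0)$ is triangular with nonzero diagonal. ∎

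### D. Step 4: Closing the orbit

**Lemma 7 (Equal moduli).** *Given $\Gamma,\delta>0$, there is $\nu_0>0$ with the following property. If $0<\nu\le\nu_0$ and $0\le G\le\Gamma\nu$, there are $u,f$ with $\|u-e\|_{C^2}<\delta$ for which (9) has a regular periodic orbit. All its multipliers have the same modulus $\varrho$, and*

$$\big|(2n-1)\log\varrho-\pi(4G-n\nu)\big|\le\delta\nu. \tag{17}$$

*Proof.* Fix the constants of Lemma 6 sufficiently small in terms of $\Gamma$ and $\delta$. Use $\psi=\Psi(\xi)$ as coordinates on a small cube $[-r,r]^{n-1}$. Insert the stiff gaps that realize (15), and a soft gap with $h\in[0,h_0]$. Then $\|u-e\|_{C^2}<\delta$, and $M$ and $\mathcal E$ are continuous in $(\psi,h)$.

Let $\lambda_j(M)$ be the eigenvalue of $M$ near $\lambda_j(\xi)$, and put

$$\Theta_j=\log|\lambda_j(M)|-\frac{\log\det M}{2n-1},\qquad 2\le j\le n.$$

By Lemma 5, $|\Theta_j-\psi_j|<r$ whenever $h_0,\nu,\sigma$ are small. So $\Theta_j$ has opposite signs on the faces $\psi_j=\pm r$.

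To determine the sign of $\mathcal E$, integrate the derivative of $|v-\varphi|^2/2$ over a half-period. Using (10), $|\varphi|=1$ and $u\cdot\varphi=G$, we find

$$\mathcal E=\int_0^\pi q\big(G+\nu|v-\varphi|^2\big)\,ds+\sum_{\text{gaps mod }\pi}v\cdot(\varphi_+-\varphi_-).$$

The integral lies between two fixed positive multiples of $\nu$, because $|v-\varphi|$ is close to $1/2$. The stiff gaps contribute $O(\sigma)$. Since $v_R(\pi/4)=2\eta$, for small $h_0,\nu,\sigma$ the soft gap contributes

$$2\sin h\;\,v\cdot(Ge'-He)\big|_{s=\pi/4}\le-2\eta\sin h.$$

Fix $h_0$, then take $\nu_0$ small in terms of $\eta h_0$. Given $\nu\le\nu_0$, take $\sigma$ small in terms of $\nu$. Then $\mathcal E>0$ on the face $h=0$, and $\mathcal E<0$ on the face $h=h_0$.

The Poincaré–Miranda theorem [14] states that a continuous map from a box in $\mathbb R^n$ to $\mathbb R^n$ has a zero if each component has opposite signs on the corresponding pair of faces. It gives parameters with $h>0$ and

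$$\Theta_2=\dots=\Theta_n=\mathcal E=0.$$

Lemma 4 now supplies $f$ and the orbit. The real eigenvalue of $M$ and $n-2$ of its conjugate pairs have modulus $(\det M)^{1/(2n-1)}$. The remaining pair must have this modulus too.

Finally, the divergence of (9) is $G|u'|^2/F_x''-n\nu$. Crossings preserve volume, as in Section III-B. By Liouville's formula and (11),

$$(2n-1)\log\varrho=\int_0^{2\pi}\chi\left(\frac{G|u'|^2}{u'\cdot v}-n\nu q\right)ds.$$

Our choices make $\chi|u'|^2/(u'\cdot v)$ and $q$ as close in $L^1$ to $2$ and $1/2$ as we wish. This gives (17). ∎

## V. Results

We can now state the answer to Problem 1 at high gain.

**Theorem 1 (Optimal constant).** *Fix $n\ge2$, positive $\tau,v_r,k_G$, and the ratio $k_p/k_v$. These determine $\Lambda$.*

1. *If $\Lambda>n\pi/8$, there is $k^*=k^*(n,\Lambda,k_G\tau)$ such that, for all $k_v\ge k^*v_r/\tau$ and every path of reach at least $\tau$, almost every initial state of (2) converges.*

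2. *Suppose $\Lambda<n\pi/8$ and $k_G\tau$ is below a positive bound depending only on $n$ and $\Lambda$. For every sufficiently large $k_v$, there is a path of reach at least $\tau$ for which (2) has an exponentially stable periodic orbit contained in $\{d>\tau\}$. In particular, a nonempty open set of initial states does not converge.*

3. *If $\Lambda>n\pi/8$ and $k_G\tau$ is below such a bound, then for every sufficiently large $k_v$ some path of reach at least $\tau$ has a repelling periodic orbit contained in $\{d>\tau\}$.*

*Proof.* For part 1, use the units of Section III and choose $A$ so small that

$$\Lambda>\frac{n\pi}8\,\frac{(1+A)^2}{1-A}.$$

As $k\to\infty$ with $k_p=\Lambda k/k_G$,

$$\alpha\to\frac{2(1-A)\Lambda}{(1+A)k_G},\qquad n\theta(k+g_0)\to\frac{n\pi(1+A)}{4k_G}.$$

The first limit exceeds the second. So Assumption 1 holds for all large $k$, and Lemma 3 applies.

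For parts 2 and 3, choose $R>\tau$ so that $\Lambda'=\Lambda R^2/\tau^2$ is on the same side of $n\pi/8$ as $\Lambda$. Use units with $R=v_r=1$. Then $\nu=k_G/\Lambda'$ and $G\le(2\Lambda'/\pi)\nu$. As $k_G\to0$,

$$\frac{\pi(4G-n\nu)}{\nu}\to8\Lambda'-n\pi.$$

Choose $\delta<|8\Lambda'-n\pi|/2$. By (1) and Taylor's formula, we may also require that every curve within $2\delta$ of $e$ in $C^2$ be simple with reach at least $\tau/R$.

For small $k_G$, Lemma 7 gives a regular orbit with $\varrho<1$ in part 2 and $\varrho>1$ in part 3. Keep $u$ and $f$ fixed and let $k_v\to\infty$, so that $\epsilon=\nu/k_v\to0$. The orbit persists with its stability type. The path $c_\epsilon$ eventually has the required reach, and $d=1+O(\epsilon)>\tau/R$ along the orbit. ∎

### A. Meaning of the constant

On the parasitic orbit, the robot turns around the center of the path at about half the reference speed. The term $\dot\Phi$ supplies the inward acceleration that opposes the pull toward the path. In the units of Section IV, it also expands phase-space volume at an average rate close to $4Gk_p$, while velocity feedback contracts volume at rate $nk_v$. For small $k_G$, these rates balance at $\Lambda=n\pi/8$.

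The gaps share the net contraction equally among all $2n-1$ transverse directions. This is why the constant is attained in every dimension.

### B. Consequences for tuning

To guarantee convergence by Theorem 1, the position gain $k_p$ should grow at least in proportion to $k_v$. Assumption 1 gives a test at finite gains. For example, in units with $\tau=v_r=1$, it holds for $n\le3$ with $A=1/2$ and $(k_G,k_v,k_p)=(1,100,700)$.

In the plane, the paths in part 2 are strictly convex and tend to a circle in $C^\infty$ as $k_v\to\infty$. For the exact circle, $\Sigma$ is empty, and the argument of [1] covers every solution that exists for all time. Testing the controller on a circle therefore cannot reveal this failure. A tube around the nominal trajectory does not correct it either, since the nominal trajectory itself is trapped.

## VI. Conclusion

Crossings of the medial axis can keep a closest-point Backstepping controller away from its path for an open set of initial states. For static smooth closed paths and large feedback gains in a fixed ratio, the condition $\Lambda>n\pi/8$ excludes this behavior, and no smaller constant does so for all $k_G$.

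The counterexamples depend on the gains and require small $k_G\tau$, and we have not estimated the size of their basins. The exact boundary for larger $k_G\tau$, the case $\Lambda=n\pi/8$, and time-varying paths remain open.
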